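# Incremental Consistent k-Center Clustering: Lower Bounds Above 2 for Bounded Time or Space

Claude

*Autonomous unpublished manuscript*

## Abstract

An incremental consistent $k$-center algorithm maintains $k$ centers under point insertions while changing few of them. Grilnberger and Skarlatos [APPROX '26] asked for the best approximation ratio achievable in polynomial time with a worst-case recourse of 1, and they achieved $3+\sqrt5\approx5.24$. Their algorithm has update time $O(k^2)$ and needs to store only its centers. To our knowledge, no lower bound above the static factor 2 was known for this problem.

We prove such bounds in general metric spaces. Unless P = NP, no deterministic polynomial-time algorithm with a worst-case recourse of 1 has a ratio below $1+\sqrt2$. In the distance-oracle model we obtain unconditional bounds. With a worst-case recourse of 1 and a worst-case update time of $o(n^{1/3})$, the ratio is at least 3. A deterministic algorithm with a worst-case update time of $o(\sqrt n)$ and a ratio below $(1+\sqrt{17})/2\approx2.56$ has worst-case recourse $\Omega(k)$. Finally, a deterministic algorithm that stores $k+o(k)$ points has ratio at least $4-o(1)$, whatever its recourse.

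**Keywords and phrases** Consistent Clustering, k-Center, Lower Bounds

## 1 Introduction

In the $k$-center problem we choose at most $k$ centers from a set $P$ of $n$ points in a metric space, minimizing the largest distance from a point to its nearest center. The static problem is settled: ratio 2 is achievable in polynomial time [8, 11], and every smaller ratio is NP-hard [12]. In the *incremental* setting the points arrive one by one, and a solution is required after each arrival.

**Worst-case recourse.** Consistent clustering [14] asks that consecutive solutions be similar. The *worst-case recourse* of an algorithm is the largest number of centers that it opens in one update. A very distant new point must be opened, so a worst-case recourse of 1 is the best possible. We study how much this requirement costs in the approximation ratio.

### 1.1 Upper Bounds

The doubling algorithm of Charikar, Chekuri, Feder, and Motwani [4] has ratio 8. Forster and Skarlatos [6] showed that it can be run with a worst-case recourse of 1, and they lowered the ratio to 6. Grilnberger and Skarlatos [9] reached $3+\sqrt5$ with a deterministic algorithm of worst-case update time $O(k^2)$. After the first $k+1$ insertions, their algorithm inspects only the current centers and the new point.

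Without a bound on the recourse, the streaming algorithms of McCutchen and Khuller [15] and Guha [10] achieve ratio $2+\epsilon$. They store $O(\frac k\epsilon\log\frac1\epsilon)$ points, so the number of distances they need per update does not depend on $n$.

### 1.2 Lower Bounds

A ratio below $\sqrt2$ forces a worst-case recourse of $k$ [9]. Kozma [13] proved that nested solutions cannot beat ratio 2, and [9] observes that some of his instances carry over to point insertions. None of these bounds exceeds 2. The bounds above 2 in [4] concern clusters that can only be merged, and they do not apply when every point is served by its nearest center.

Our first result separates the question of [9] from the static problem.

▶ **Theorem 1.** *Let $\alpha<1+\sqrt2$ be a constant, and let $k$ be part of the input. Unless P = NP, no deterministic polynomial-time incremental $k$-center algorithm with a worst-case recourse of 1 is $\alpha$-approximate.*

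The other results are unconditional and hold in the distance-oracle model of Section 2. In the next two theorems $k$ is fixed and $n$ grows, so they cover every update time that depends only on $k$.

▶ **Theorem 2.** *Let $k\ge23$ and $\alpha<3$. No incremental $k$-center algorithm with a worst-case recourse of 1 that makes $o(n^{1/3})$ distance queries in every update is $\alpha$-approximate. This also holds for randomized algorithms that must succeed on each fixed sequence only with probability $0.99$.*

▶ **Theorem 3.** *Let $k\ge7$ and $\alpha<(1+\sqrt{17})/2$. Every deterministic $\alpha$-approximate incremental $k$-center algorithm that makes $o(\sqrt n)$ distance queries in every update has a worst-case recourse of at least $(k-5)/3$.*

The largest bound applies to algorithms that keep little besides their centers.

▶ **Theorem 4.** *For every $\alpha<4$ there are $\delta>0$ and $k_0$ such that the following holds for all $k\ge k_0$. In the distance-oracle model, no deterministic incremental $k$-center algorithm that stores at most $(1+\delta)k$ points is $\alpha$-approximate, whatever its recourse and running time.*

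Thus the ratio $3+\sqrt5$ cannot be pushed below 3 while keeping the recourse and update time of [9]. It cannot be pushed below 4 by a deterministic algorithm with the same storage. The algorithms of [10, 15] show that Theorems 1 and 2 fail without a recourse bound, and that Theorem 4 fails if $1+\delta$ is replaced by a large constant. We do not prove matching upper bounds, nor a bound above 2 for algorithms with unlimited time and space.

## 2 Preliminaries

We write $d$ for the metric and $d(p,S):=\min_{x\in S}d(p,x)$. The *cost* of $S\subseteq P$ is $\max_{p\in P}d(p,S)$, and $R^*$ is the least cost of a set of at most $k$ points of $P$.

▶ **Definition 5** (incremental algorithm). *The set $P$ starts empty. After each insertion the algorithm outputs $S\subseteq P$ with $|S|\le k$. It is $\alpha$-approximate if the cost of $S$ is always at most $\alpha R^*$. If $S^{(\mathrm{old})}$ is the previous output, the points of $S\setminus S^{(\mathrm{old})}$ are opened, and their number is the recourse of the update.*

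▶ **Definition 6** (distance-oracle model [5, 10]). *Points arrive as opaque identifiers, and distances are learned by queries. A query may involve only stored points and the new point. Centers must be stored, and a discarded point cannot be recovered. Any other information may be kept for free.*

Storage is limited only in Theorem 4.

Our metrics are shortest-path metrics of weighted graphs. Points in different components are at distance $\Lambda$, where $\Lambda$ is 100 times the largest distance within a component. A *remote point* is a component by itself. As in [9], we insert remote points to take centers away from the rest of the instance.

▶ **Observation 7.** *Suppose the worst-case recourse is 1. If $t$ consecutively inserted points are all opened during these $t$ updates, then no other point is opened during them.*

▶ **Lemma 8** (splitting). *Partition a finite metric space into $P^-$, $Y\neq\emptyset$, and $P^+$. For $p\in P^-$ and $x\in P^+$ let*
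$$d'(p,x):=\min_{y\in Y}\big(d(p,y)+d(y,x)\big),$$
*and let $d'=d$ on all other pairs. Then $d'$ is a metric and $d'\ge d$. An execution on $d$ that queries no pair in $P^-\times P^+$ is also an execution on $d'$.*

**Proof.** Take the complete graph with edge lengths $d$ and delete the edges between $P^-$ and $P^+$. Each remaining edge is a shortest path, and every path from $P^-$ to $P^+$ visits $Y$. Hence $d'$ is the shortest-path metric of this graph. The execution receives the same answers under both metrics. ◀

## 3 Technical Overview

Each construction consists of *columns*, which need one center each while the optimal radius is small. The adversary restricts where in a column this center can lie. It then inserts remote points, so that some column loses its center. A different set of centers would now be cheap, but the algorithm cannot reach it. The proofs differ mainly in how they restrict the centers.

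**Polynomial time.** The adversary inserts many parallel layers and picks one that contains no center. From then on, every new point must be opened, so this layer stays closed. An optimal solution covers the layer from within, using a dominating set. The algorithm cannot find such a set, so it must use the center of every column to cover the layer. We use the link between dominating sets and $k$-center [12] twice, once for each of two radii.

**Small update time.** If a large batch is followed by a much smaller one, then some point of the first batch is never compared with any later point. By Lemma 8, that point may be far from all later points. So later points cannot safely replace earlier centers. Adversaries that choose unqueried distances appear in [2]. Moving a forgotten point away from later arrivals is an idea from sliding-window lower bounds [5, 7]. Those bounds also use expirations, which are unavailable here.

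**Small storage.** Each column is a path that grows away from its center. At length $t$, the optimal radius is about $t/2$. A newly inserted point may be at distance about $2t$ from the discarded end of the path, so with ratio below 4 the center cannot move. The difficulty is that the centers of the final optimal solution must also be inserted, and the algorithm could keep them. We insert them in auxiliary columns at times when it can afford to keep very few.

## 4 Lower Bound for Polynomial Time

In this section we prove Theorem 1. Let $\gamma(H)$ be the domination number of a graph $H$, and let $N[v]$ be the closed neighborhood of $v$. We use two standard gap reductions. The first is the hardness of set cover, stated for dominating sets.

▶ **Lemma 9** ([3] for (i); [1, 16] for (ii)). *There are polynomial-time reductions from SAT with the following outputs.*

1. *For any constant $K$: a graph $H$ and an integer $\tau\ge1$ such that $\gamma(H)\le\tau$ if the formula is satisfiable, and $\gamma(H)>K\tau$ otherwise.*
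2. *For some constants $\Delta$ and $\eta>0$: a graph $H'$ with $m$ vertices and maximum degree at most $\Delta$, and an integer $\tau'$, such that $\gamma(H')\le\tau'$ if the formula is satisfiable, and $\gamma(H')>\tau'+\eta m$ otherwise.*

### 4.1 The Reduction

Suppose that an algorithm as in Theorem 1 exists. Fix a rational $c$ with $\max(\alpha,2)<c<1+\sqrt2$, so that $c^2<2c+1<6$. Let
$$q:=\max(\Delta^2+1,\lceil2/\eta\rceil),\qquad L:=q\lceil10/\eta\rceil,\qquad K:=L+2.$$
Apply both reductions to the same formula. Replace $H$ by $m$ disjoint copies and $H'$ by $L\tau$ disjoint copies, and scale $\tau,\tau',m$ accordingly. Both gaps are preserved, and now $m=L\tau$.

Let $V$ and $J$ be the vertex sets of $H$ and $H'$. Partition $J$ into $m/q$ *blocks* of size $q$. Define
$$k_1:=m+\tau+1,\qquad k_2:=\tau'+2\tau+m/q+1.$$
Then
$$k_1\le K\tau\qquad\text{and}\qquad k_2+(\tau+1)q\le\tau'+m/q+5q\tau\le\tau'+\eta m.\tag{1}$$
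If $\tau'+\eta m\ge m$, the formula must be satisfiable. So we may assume $k_2<m<k_1$.

**Old points.** There is a *facility site* for each $v\in V$ and a *client site* for each $(j,u)\in J\times V$. Let $k$ be the number of sites plus $2m+|V|+m/q+1$. Site $z$ consists of the points $z_0,z_1,\dots,z_{k+1}$. For $\sigma\ge1$, the points $z_\sigma$ form *layer* $\sigma$. *Column* $j$ consists of the points of all sites $(j,u)$. The edges are as follows.

- Length 1: from $z_0$ to every other point of site $z$.
- Length $c$, within each layer $\sigma$: between any two facility points, and between $v_\sigma$ and $(j,u)_\sigma$ whenever $u\in N[v]$.
- Length $2c$: between any two points of the same column.
- Length 6: between any two points of different columns.

**New points.** These depend on a layer $\sigma^*$. Call an old point *ordinary* if it is not in this layer. The new points are $o_j$ and $x_j$ for $j\in J$, a point $\hat v$ for $v\in V$, a point $h_B$ for each block $B$, and one point $o$. Their edges are as follows.

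- Length $c$: from $o_j$ to $x_j$ and to the ordinary points of column $j$.
- Length $c$: from $o$ to the ordinary facility points, to every $\hat v$, and to every $h_B$.
- Length 3: from $\hat v$ to the ordinary points of all sites $(j,u)$ with $u\in N[v]$.
- Length 3: from $h_B$ to $o_j$ for $j\in B$, and from $x_j$ to $x_{j'}$ for every edge $jj'$ of $H'$.

▶ **Observation 10.** *The new points do not change the distances between old points.*

**Proof.** Use only old points at first. Two facility points are within $c+2\le2c$, two points of one column are within $2c$, and two client points are within 6. A facility point and a client point are within $2c+2$. So all old distances are at most $3c$.

A detour through one new point passes through $o$, some $o_j$, or some $\hat v$. It has length $2c$, $2c$, or 6, respectively, which is no improvement for the pairs it connects. A detour through several new points has length at least $3c$. ◀

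**The insertions.** We simulate the algorithm on the following sequence. By Observation 10, Step 1 does not depend on $\sigma^*$.

1. Insert the old points. Then choose a layer $\sigma^*$ that contains no center.
2. Insert the new points.
3. Insert $k-k_1$ remote points.
4. Insert $k_1-k_2$ further remote points.

We *accept* if every point of Steps 2–4 is opened on arrival, the cost after Step 3 is below $c^2$, and the cost after Step 4 is below $3c$.

### 4.2 Analysis of the Reduction

▶ **Lemma 11.** *If the formula is satisfiable, then we accept.*

**Proof.** During Step 2, the points $z_0$ together with the new points inserted so far show that $R^*\le1$. Each new point is at distance at least $c>\alpha$ from all other points, so it is opened on arrival.

Let $D$ and $D'$ be minimum dominating sets of $H$ and $H'$. The points $v_{\sigma^*}$ with $v\in D$ cover layer $\sigma^*$ with radius $c$. The points $o_j$ and $o$ cover all other non-remote points with radius $c$. These are at most $k_1$ centers, so $R^*\le c$ throughout Step 3.

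Next take $v_{\sigma^*}$ and $\hat v$ for $v\in D$, the points $x_j$ for $j\in D'$, all $h_B$, and $o$. These are at most $k_2$ centers, and they cover all non-remote points with radius 3. So $R^*\le3$ throughout Step 4. Hence each remote point is opened on arrival, and both cost conditions follow from $\alpha<c$. ◀

▶ **Lemma 12.** *The following hold.*

1. *Let $y$ be a point outside layer $\sigma^*$ with $d((j,u)_{\sigma^*},y)<2c+1$. Then $y=o_j$, or $y$ lies in column $j$, or for some $v\in N[u]$ the point $y$ equals $\hat v$ or lies in site $v$.*
2. *Let $d(x_j,y)<3c$. Then $y$ lies in column $j$, or $y=o_{j'}$ with $j'\in N[j]$, or $y=h_B$ with $j\in B$, or $y=x_{j'}$ with $j'$ at most two edges from $j$ in $H'$.*

**Proof.** Unit edges stay inside a site. Call all other edges *long*; they have length at least $c$.

For the first claim, a shortest path has no edge of length 6. If it has an edge of length $2c$, then this is its only edge and $y$ lies in column $j$. Otherwise the path leaves layer $\sigma^*$ along a unit edge, so it has at most one long edge. Such an edge starts in site $(j,u)$ and ends at one of the listed points or sites.

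For the second claim, a shortest path has at most two long edges. The first leads to $o_j$ or to some $x_{j'}$ with $j'\in N[j]$. The claim lists these points and their neighbors, and further unit edges stay in column $j$. ◀

▶ **Lemma 13.** *If the formula is unsatisfiable, then we do not accept.*

**Proof.** Suppose that we accept. Let $S_1$ and $S_2$ be the sets of non-remote centers after Steps 3 and 4. The cost conditions make every remote point a center, so $|S_1|\le k_1$ and $|S_2|\le k_2$. By Observation 7, $S_1$ avoids layer $\sigma^*$ and $S_2\subseteq S_1$.

Let $U$ be the set of all $v\in V$ such that $S_1$ contains $\hat v$ or a point of site $v$. By (1), $|U|\le K\tau<\gamma(H)$, so some vertex $u$ has $N[u]\cap U=\emptyset$. For every $j$, the point $(j,u)_{\sigma^*}$ has a center at distance less than $c^2<2c+1$. By Lemma 12, this center is $o_j$ or lies in column $j$. This accounts for $m$ distinct centers. Hence at most $\tau+1$ points of $S_1$ have the form $x_j$ or $h_B$.

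We build a set $D'\subseteq J$ from $S_2$ as follows.

- A center that equals $o_j$ or lies in column $j$ contributes $j$.
- A center $h_B$ contributes $B$.
- A center $x_j$ contributes the at most $\Delta^2+1\le q$ vertices within two edges of $j$.

Every $x_j$ has a center at distance less than $3c$, so Lemma 12 shows that $D'$ dominates $H'$. By (1), $|D'|\le k_2+(\tau+1)q\le\tau'+\eta m<\gamma(H')$, a contradiction. ◀

**Proof of Theorem 1.** The simulation takes polynomial time, and by Lemmas 11 and 13 it decides SAT. ◀

## 5 Lower Bounds for Small Update Time

Both sequences in this section are fixed in advance and divided into batches. For a point $p$, let $d_p$ be the metric of Lemma 8 in which $P^-=\{p\}$ and $P^+$ is the union of all batches after that of $p$. Call $p$ *unchecked* if the execution on $d$ never queries $p$ together with a point of a later batch.

▶ **Observation 14.** *If $p$ is unchecked, then the outputs on $d$ and $d_p$ coincide. If $k-1$ centers other than $p$ have cost $r$ under $d$, then $R^*\le r$ under $d_p$. If a batch is followed by $u$ updates with at most $T$ queries each, then all but at most $uT$ of its points are unchecked.*

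**Proof.** The first claim is Lemma 8. For the second, add $p$ as a center. For the third, only queries made after the batch can check its points, and each checks at most one. ◀

### 5.1 Worst-Case Recourse of 1

**Proof of Theorem 2.** Let $M$ be large. A *group* consists of 21 *cells* and 14 *hubs*. The cells are $W_1,\dots,W_{10}$ with $M^3$ points each, $X_1,\dots,X_{10}$ with $M^2$ points each, and $U$ with $M$ points. The hubs are $o_1,\dots,o_{10},o,h_W,h_X,h_O$.

- Edges of length 2 join $o_j$ to $W_j\cup X_j$, and $o$ to $U\cup\{h_W,h_X,h_O\}$.
- Edges of length 3 join $h_W$ to all of $\bigcup_jW_j$, join $h_X$ to all of $\bigcup_jX_j$, and join $h_O$ to every $o_j$.

For $j\ne j'$, the distances between distinct cell points of a group are:

| Pair | Distance |
|---|---|
| same cell, or $W_j$ and $X_j$ | 4 |
| $W_j$ and $W_{j'}$, or $X_j$ and $X_{j'}$ | 6 |
| $U$ and any other cell | 7 |
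| $X_j$ and $W_{j'}$ | 10 |

We use two groups in different components. The batches are, in order: $k-23$ remote points, all $W$-cells, all $X$-cells, both $U$-cells, all hubs, and 14 remote points. Let *time 1* be the end of the batch of hubs and *time 2* the end of the sequence.

Since $n=\Theta(M^3)$, each update makes $o(M)$ queries. The three batches of cells are followed by $O(M^2)$, $O(M)$, and $O(1)$ updates. So for large $M$, at least half of each cell is unchecked.

At time 1, the hubs $o_j$ and $o$ of both groups and the remote points form $k-1$ centers of cost 2. At time 2, the hubs $h_W,h_X,h_O,o$ of both groups and the remote points form $k-1$ centers of cost 3. Hence, under $d_p$ for any cell point $p$, we have $R^*\le2$ at time 1 and $R^*\le3$ at time 2.

We claim that there is a cell such that the algorithm fails on $d_p$ for all of its unchecked points $p$. If some remote point is not a center at time 1 or 2, any cell will do. Otherwise there are two cases.

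**Case 1: some $W$-cell or $U$-cell has no center at time 1.** Let $p$ be an unchecked point of this cell. Points of other cells in the same or an earlier batch are at distance at least 6 from $p$. Every point $x$ of a later batch has $d_p(p,x)\ge4+2$. So the cost is at least $6\ge3R^*$.

**Case 2: all 22 such cells have a center at time 1.** There are at most 23 non-remote centers, so in one group every center lies in a $W$-cell or in $U$. By Observation 7 this is still true at time 2. At that time there are at most 9 non-remote centers, so some cell $W_j$ of this group has none.

Let $p\in X_j$ be unchecked. Its distance to each $W_{j'}$ with $j'\ne j$ is 10. The cell $U$ belongs to a later batch, so $d_p(p,U)\ge4+7$. Hence the cost is at least $10>3R^*$.

This proves the claim, and with it the theorem for deterministic algorithms. For a randomized algorithm, choose one of the 42 cells uniformly, and then a uniform point $p$ in it. For every choice of the algorithm's random bits, it fails on $d_p$ with probability at least $1/84$. By averaging, some fixed $d_p$ makes it fail with probability at least $1/84>0.01$. ◀

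### 5.2 Linear Worst-Case Recourse

**Proof of Theorem 3.** Let $c:=(1+\sqrt{17})/2$ and $\lambda:=c/2$. Then $1<\lambda<3/2$ and $c\lambda=\lambda+2$. Let $j$ range over $\{1,\dots,k-2\}$ and $i$ over $\{1,\dots,k-6\}$. The cells are $W_j$ with $M^2$ points and $X_{ij}$ with $M$ points. The hubs are $o_j$, $o$, $h_i$, $h_W$, and $h_O$.

- Edges of length 1 join $o_j$ to $W_j\cup\bigcup_iX_{ij}$, and $o$ to $h_W$, $h_O$, and every $h_i$.
- Edges of length $\lambda$ join $h_W$ to $\bigcup_jW_j$, join $h_i$ to $\bigcup_jX_{ij}$, and join $h_O$ to every $o_j$.

*Column* $j$ is $\{o_j\}\cup W_j\cup\bigcup_iX_{ij}$, and *row* $i$ is $\bigcup_jX_{ij}$. Two cell points in one column are at distance 2. Two cell points in different columns are at distance $2\lambda$ if they share a row or both lie in $W$-cells, and at distance $2\lambda+2$ otherwise.

The batches are the $W$-cells, the $X$-cells, the hubs (ending at time 1), and three remote points (ending at time 2). Since $n=\Theta(M^2)$, every cell has an unchecked point for large $M$. At time 1, the hubs $o_j$ and $o$ form $k-1$ centers of cost 1. At time 2, the hubs $h_i,h_W,h_O$ and the remote points form $k-1$ centers of cost $\lambda$.

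At time 1 every $W_j$ contains a center. Otherwise, for an unchecked $p\in W_j$, the cost under $d_p$ would be at least $\min(2\lambda,2+1)=c$, while $R^*\le1$. So at most two centers lie in $X$-cells.

Suppose the worst-case recourse is $b<(k-5)/3$. All three remote points are centers at time 2. Therefore some column $j$ has no center. Moreover, at most $2+3b-3<k-6$ centers lie in $X$-cells, so some row $i$ has no center.

Let $p\in X_{ij}$ be unchecked. Every center in a cell is at distance $2\lambda+2$ from $p$. Now consider a hub $x\ne o_j$ and a cell point $y\ne p$. The sum $d(p,y)+d(y,x)$ is at least $2+\lambda$ if $y$ lies in column $j$, and at least $2\lambda+1\ge\lambda+2$ otherwise. So under $d_p$ the cost is at least $\lambda+2=c\lambda$, while $R^*\le\lambda$. This is a contradiction. ◀

## 6 Lower Bound for Small Storage

In this section we prove Theorem 4. Fix an integer $s\ge3$ with $4-18/s>\alpha$, and let $a:=s^2$.

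### 6.1 The Metric Space

Take a rooted tree whose leaves have depth $a+1$ and in which nodes of equal depth have equally many children. Let $n_i$ be the number of nodes in a subtree rooted at depth $i$. We choose the degrees from the bottom up so that
$$n_i\ \ge\ 4(a+1)(a+3)\prod_{j=i+1}^{a}(1+n_j)\qquad\text{for }0\le i\le a.\tag{2}$$
From this tree we build a weighted graph.

- Each node $v$ has a *column*, which is a path of unit edges on the points $(v,x)$ for integers $-2a\le x\le2a$. The *height* of $(v,x)$ is $|x|$.
- Each node $v$ of depth $i\le a$ owns a *hub* $z_v$ of *index* $i$. Edges of length $b_i:=\lceil(a+i)/2\rceil$ join $z_v$ to the two points of height $b_i$ in the column of $v$.
- Each node of depth $a$ also owns $a$ *late hubs*, with indices $a+1,\dots,2a$.
- Edges of length $a$ join each hub of index $i$ to the points of height $i$ in the columns of all leaves below its owner.

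Let $Q$ be the number of points in this graph, and define
$$\delta:=\frac{(1+n_0)^{-2a}}{24(a+3)},\qquad k_0:=Q/\delta.$$
Given $k\ge k_0$, we take $\lfloor(k-Q)/n_0\rfloor$ copies of the graph as separate components. The total number $N$ of tree nodes satisfies $k-2Q\le N\le k-Q$. In particular, $N\ge k/2$ and $N\ge6Q$.

The *level* of a point in a leaf column is its height. The level of a hub is its index. The level of a point in the column of an internal node is the depth of that node.

▶ **Observation 15.** *The distance between two points is at least the difference of their levels. Moreover, $d((v,x),(v,x'))=|x-x'|$ if $v$ is a leaf and $|x-x'|\le2a$, or if $v$ has depth $i\le a$ and $|x-x'|\le a+i$.*

**Proof.** The level changes only along unit edges, and then by one. A path that leaves a column and returns uses two edges of length $a$ for a leaf, and two of length $b_i$ for an internal node. ◀

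### 6.2 The Adversary

Suppose a deterministic $\alpha$-approximate algorithm stores at most $(1+\delta)k$ points. The adversary works in stages $t=0,\dots,2a$. It maintains a set of *live* nodes and a *base* point $y_v$ in each column.

In stage 0 all nodes are live, and the adversary inserts $y_v:=(v,0)$ for each $v$.

For $t\ge1$, let $i_t:=\max(0,t-a)$. A *unit* of stage $t$ is a subtree rooted at a live node of depth $i_t$. The *points of a unit* are the columns and hubs of its nodes. The rules below ensure that the units partition the nodes that are live when the stage begins. Stage $t$ proceeds as follows.

1. For every live node $v$, the inserted points of its column form an interval with endpoint $y_v$. Extend this interval by one point at its other end.
2. If $t\ge a$, insert $z_v$ for the root $v$ of each unit.
3. *Abandon* each unit from which the algorithm now stores more points than the unit has nodes. Its nodes are no longer live.
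4. If $t\le s$, reset each live base to the stored point of its column. We show below that this point is unique.
5. If $t\ge a$, *retire* the roots of the remaining units. They are no longer live.

**Invariants.** We show that the following hold at the end of every stage.

**Invariant 1:** At the end of stage $t$, the inserted points of each live column form an interval of length $t$ that contains $(v,0)$. The base $y_v$ is a stored endpoint of this interval.

**Invariant 2:** Every base has height at most $s$. Every stored point outside the abandoned units is a base.

Both hold after stage 0, because $N\le k$ forces cost zero.

### 6.3 Analysis of the Adversary

#### 6.3.1 Distances to Stored Points

The next two lemmas refer to the end of a stage up to which the invariants have held. The points $z$ and $p$ in them need not have been inserted.

▶ **Lemma 16.** *Let $z$ be a hub of index $i$ that is joined to the column of a live leaf. Then every stored point $x$ satisfies $d(z,x)\ge a+i-s$.*

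**Proof.** We may assume that $x$ is in the component of $z$. Consider a shortest path from $z$ to $x$. Recall that the column of an internal node $u$ is attached to the rest of the graph only through $z_u$.

If $x$ is the base of a leaf, the path starts with an edge of length $a$ that ends at level $i$. Since $x$ has level at most $s$, the bound follows.

If $x$ is the base of an internal node $u$ of depth $j$, the path visits $z_u$. Its length is at least $(i-j)+b_j+(b_j-s)\ge a+i-s$.

Otherwise $x$ is not a base, so it belongs to a unit $F$ that was abandoned in some stage $t'$. The component still has a live leaf, so $t'>a$. By Invariant 2 for stage $t'-1$, the point $x$ was inserted in stage $t'$.

The hub $z$ is not a point of $F$. The path therefore enters $F$ from the hub of a proper ancestor of its root. That hub has some index $j<t'-a\le a$, and the path arrives at a point $w$ of height $j$ in a leaf column. Up to $w$, its length is at least $(i-j)+a$.

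If $x$ lies in a leaf column, its height is at least $t'-s$, so $d(w,x)\ge t'-s-j>a-s$. If not, then $d(w,x)\ge a$. In both cases $d(w,x)\ge j-s$, which gives the bound. ◀

▶ **Lemma 17.** *Let $p$ be a point of height $h$ in the column of a live node $v$, and let $x\ne y_v$ be stored. Then $d(p,x)\ge h+2a-s$ if $v$ is a leaf, and $d(p,x)\ge h+a+i-s$ if $v$ has depth $i\le a$.*

**Proof.** By Invariant 2, $x$ is outside the column of $v$. Let $z$ be the first hub on a shortest path from $p$ to $x$.

If $v$ is a leaf and $z$ has index $j$, then the path to $z$ has length at least $h-j+a$, and Lemma 16 adds $a+j-s$.

If $v$ is internal, then $z=z_v$, and the path to $z$ has length at least $|h-b_i|+b_i\ge h$. The leaves below $v$ are live, so Lemma 16 adds $a+i-s$. ◀

#### 6.3.2 Proof of the Invariants

Let $r_t:=\lceil t/2\rceil$ for $t<a$, and $r_t:=\lceil t/2\rceil+s$ for $t\ge a$.

▶ **Observation 18.** *Suppose the invariants have held up to stage $t-1$. After the insertions of stage $t$, one center per column suffices to cover all inserted points with radius $r_t$.*

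**Proof.** In each column, the inserted points form an interval of some length $t'\le t$. Choose the point that is $\lceil t'/2\rceil$ steps from the base. If the hub $z_v$ of index $i$ has been inserted, then $t'=a+i$. In that case the chosen point has height between $b_i-s$ and $b_i$, so it is within $b_i+s\le r_t$ of $z_v$. ◀

▶ **Lemma 19.** *Suppose the invariants have held up to stage $t-1$, and let $v$ be live when stage $t$ begins. After the insertions of stage $t$, the column of $v$ contains a center. If $t>s$, then $y_v$ is a center. Consequently, the invariants hold after stage $t$.*

**Proof.** Let $t\le s$. The cost is less than $4r_t\le2s+2\le a$. No hub has been inserted, and different columns are at distance at least $a$. So every column contains a center.

Now let $t>s$, and suppose that $y_v$ is not a center. Let $P^+$ be the points inserted in stage $t$. Let $P^-$ be the points in the component of $v$ that were discarded before stage $t$. Let $Y$ be all other inserted points. No pair in $P^-\times P^+$ can be queried, so the algorithm has the same output on the metric $d'$ of Lemma 8.

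Under $d'$, take the centers of Observation 18 together with all inserted points in the component of $v$. These are at most $N+Q\le k$ centers. Using $t>s$ and $a=s^2$, we obtain
$$R^*\le r_t\le(1+3/s)\,t/2.$$

Let $p$ be the endpoint opposite to $y_v$ at the end of stage $t-1$. Then $p\in P^-$, and its height is at least $t-1-s$. Put $\mu:=\max(a,t)$, so that $s\le\mu/s$. We have $2a\ge\mu$, and each live internal node has a depth $i$ with $a+i\ge\mu$. By Lemma 17, every point $y\ne y_v$ that was stored when the stage began satisfies
$$d(p,y)\ \ge\ t-1+\mu-2s\ \ge\ (2-3/s)\,t.\tag{3}$$
Points in other components satisfy (3) too, so it holds for all $y\in Y\setminus\{y_v\}$.

Next, every $x\in P^+$ satisfies $d(y_v,x)\ge(1-1/s)t$:

- If $x$ lies in the column of $v$, the distance is $t$ by Observation 15.
- If $x$ lies in another column, it is at least $\mu-s$ by Lemma 17 applied to that column.
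- If $x$ is a hub, then $t\ge a$, and the distance is at least $t-s$ by Lemma 16.

Together with $d(p,y_v)=t-1$ and (3), this gives $d'(p,x)\ge(2-3/s)t$ for all $x\in P^+$. Every center lies in $P^+$ or in $Y\setminus\{y_v\}$. So the ratio under $d'$ is at least
$$\frac{4-6/s}{1+3/s}\ \ge\ 4-\frac{18}s\ >\ \alpha,$$
a contradiction.

It follows that a unit that is not abandoned stores exactly one point per column and no hub. For $t>s$, this point is the base. For $t\le s$, it is the old base or the new point, and both are endpoints of height at most $s$. This proves the invariants. ◀

#### 6.3.3 The Final Insertions

▶ **Lemma 20.** *After stage $2a$, the number $D$ of nodes that are not live satisfies $(a+3)D\le N/2$.*

**Proof.** Let $D_t$ be this number after stage $t$, and let $E_t:=(1+\delta)k-N+D_t$. Then $E_0\le\delta k+2Q\le3\delta k$.

By Lemma 19, each of the $N-D_{t-1}$ columns that are extended in stage $t$ contains a stored point. So at most $E_{t-1}$ units are abandoned in that stage, and each has $n_{i_t}$ nodes. If $t\ge a$, at most $N/n_{i_t}$ further nodes retire. Thus $E_t\le(1+n_{i_t})E_{t-1}$ for $t<a$, and $E_t\le(1+n_{i_t})E_{t-1}+N/n_{i_t}$ for $t\ge a$. Unrolling gives
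$$D\ \le\ E_{2a}\ \le\ 3\delta k(1+n_0)^{2a}+\sum_{i=0}^a\frac N{n_i}\prod_{j=i+1}^a(1+n_j).$$
The first term is at most $N/(4(a+3))$ by the choice of $\delta$ and since $k\le2N$. The sum obeys the same bound by (2). ◀

**Proof of Theorem 4.** After stage $2a$, only leaves are live, and there are $N-D$ of them. The adversary inserts all late hubs that are joined to live leaves, followed by $k-(N-D)+1$ remote points.

Take as centers all inserted hubs and a midpoint of the interval of each column that is not live. There are at most $D$ internal nodes, each owning at most $a+1$ hubs. So these are at most $(a+2)D$ centers. No ancestor of a live leaf was abandoned, so all hubs joined to a live leaf have been inserted. Hence these centers cover all non-remote points with radius $a$.

By Lemma 20, $(a+2)D+Q\le N-D-1$. So we can add all remote points and any $Q$ further points without exceeding $k$ centers.

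In particular $R^*\le a$, and the algorithm must make every remote point a center. It has at most $N-D-1$ other centers, so the base $y_v$ of some live leaf $v$ is not a center.

Split the metric as in Lemma 19. This time $P^+$ consists of the points inserted after stage $2a$, and $P^-$ of the points in the component of $v$ that were discarded by the end of that stage. We spend the $Q$ further centers on this component, so $R^*\le a$ also holds under $d'$.

Let $p\in P^-$ be the endpoint opposite to $y_v$. It has height at least $2a-s$, and $d(p,y_v)=2a$. By Lemma 17, $d(p,y)\ge4a-2s$ for all $y\in Y\setminus\{y_v\}$. By Lemma 16, $d(y_v,x)\ge2a-s$ for every late hub $x\in P^+$, and the same is true for remote points. Therefore the cost under $d'$ is at least
$$4a-2s=(4-2/s)\,a>\alpha R^*.$$
This contradiction completes the proof. ◀
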